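\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\PosF}{\mathit{Pos}_{\mathcal{F}}}
\newcommand{\inff}{\mathsf{inf}}
\newcommand{\snd}{\mathsf{2nd}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\topp}{\mathsf{top}}

\begin{document}

\title{Short Proofs for Rewriting with Forbidden Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two theorems of Gramlich and
Schernhammer on rewriting with forbidden patterns, the first in a corrected
form. That theorem states that, for left-linear systems and canonical patterns,
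normal forms of the restricted relation are head-normal forms. As printed it is
false, because the definition of canonicity misses one kind of overlap with
below-patterns. We add the missing condition, without which the original key
lemma always fails, and derive the theorem from an invariant of single rewrite
steps. The second theorem states that, for linear here-patterns, their
transformation into an ordinary rewrite system simulates the restricted relation
exactly on ground terms. We prove it in full by choosing a largest rule that
describes a given step.
\end{abstract}

%***************************************************************************
\section{Introduction and Overview}

A restriction of term rewriting is useful if it removes infinite reductions and
still lets us compute results. Gramlich and Schernhammer \cite{GS} proposed to
specify such restrictions by \emph{forbidden patterns}: terms with a marked
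position at which, below which or above which no step may be performed.

\begin{example}\label{ex:2nd}
A running example of \cite{GS}, taken from \cite{Lucas01}, is the system
\[
  \inff(x) \to x : \inff(\s(x)) \qquad\qquad \snd(x:(y:zs)) \to y
\]
with the pattern $\langle x:(y:\inff(z)),\,2.2,\,h\rangle$. The pattern stops the
unfolding of $\inff$ once two list elements are present. This suffices to
evaluate $\snd(\inff(0))$ to $\s(0)$.
\end{example}

Each of the two main sections of \cite{GS} leads to one theorem, and we treat
both.

The first theorem says that for a left-linear system with \emph{canonical}
patterns, a term without allowed redexes is a head-normal form. In \cite{GS} it is
approached through partial redexes, their witnesses, and a lemma about partial
redexes in a context. We need none of these. We single out \emph{safe} positions,
which are allowed for a reason that depends only on the symbols above them, and
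show:
\begin{quote}
If $s\to s'$ and $s'$ has a redex at a safe position, then so does $s$.
\end{quote}
Since the root is safe, the theorem follows. As the argument runs backwards, it
always has a complete redex at hand, and this redex supplies the unifiers that
the definition of canonicity speaks about.

The statement in \cite{GS} does need a correction: Example~\ref{ex:counter} below
refutes it with three ground rules. We add one condition, (C3). It already follows
from the printed definition except for below-patterns that mark a variable.
Moreover, whenever it fails, so does the conclusion of \cite[Lemma~1]{GS}, on which
the theorem rests there. Thus we cover every case in which that lemma is valid.

The second theorem concerns linear here-patterns and rules that need not be
left-linear. Rules are repeatedly instantiated and embedded in contexts, and the
resulting ordinary system simulates the restricted relation on ground terms. Four
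lemmata precede this theorem in \cite{GS}. We prove it directly: among the
generated rules that describe a given allowed step, a largest one belongs to the
transformed system. This does not even use termination of the construction, which
we verify separately in a few lines.

Sections~\ref{sec:prelim} and~\ref{sec:patterns} fix the notation.
Section~\ref{sec:hnf} deals with head-normal forms and Section~\ref{sec:term} with
the transformation; they are independent of each other, and neither uses a result
of \cite{GS}. Section~\ref{sec:concl} discusses earlier work.

%***************************************************************************
\section{Preliminaries}\label{sec:prelim}

We use standard notation \cite{BN,Terese}. Terms are built from a many-sorted
signature $\F$ and a set $V$ of variables; terms, contexts, substitutions and rules
all respect sorts. The rules $l\to r$ of a term rewriting system (TRS) $\R$ satisfy
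$l\notin V$, and all variables of $r$ occur in $l$. The positions of $t$ form the
set $\Pos(t)$, and its non-variable or \emph{function} positions the set
$\PosF(t)$. The root is $\epsilon$, and $\le$ is the prefix order. Note that two
prefixes of the same position are comparable. A term is a \emph{head-normal form}
if it does not rewrite, in zero or more steps, to a redex.

Terms are renamed apart before unification, so two terms unify if and only if they
have a common instance. Linearity enters only through the following elementary
fact about matching.
\begin{itemize}
\item[(M)] A linear term $u$ matches a term $s$ of the same sort if and only if
$s$ carries the same symbol as $u$ at every position in $\PosF(u)$.
\end{itemize}

%***************************************************************************
\section{Rewriting with Forbidden Patterns}\label{sec:patterns}

The definitions in this section are due to \cite{GS}.

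\begin{definition}[forbidden patterns]
A \emph{pattern} $\langle t,p,\lambda\rangle$ consists of a term $t$, a position
$p\in\Pos(t)$ and a flag $\lambda\in\{h,b,a\}$ (here, below, above). If $t$ matches
$s|_o$, the pattern \emph{forbids} in $s$ the position $o.p$, the positions strictly
below $o.p$, or the positions strictly above $o.p$, respectively. Given a set $\Pi$
of patterns, a position is \emph{allowed} if no member of $\Pi$ forbids it. We write
$s\to_\Pi s'$ for an $\R$-step at an allowed position of $s$. A term admitting no
such step is a \emph{$\Pi$-normal form}.
\end{definition}

To treat the flags $h$ and $b$ together, we say that $\langle t,p,h\rangle$
\emph{covers} $p$ only, and that $\langle t,p,b\rangle$ \emph{covers} all $w>p$. A
match at $o$ then forbids the positions $o.w$ with $w$ covered.

\begin{definition}[simple patterns]
The set $\Pi$ is \emph{simple} if, for every $\langle t,p,\lambda\rangle\in\Pi$,
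\begin{itemize}
\item $t$ is linear and all its function positions are prefixes of $p$, and
\item either $\lambda=b$, or $\lambda=h$ and $p\neq\epsilon$.
\end{itemize}
\end{definition}

This restates \cite[Definition~3]{GS}, which requires variables at all positions
parallel to or strictly below $p$.

%***************************************************************************
\section{Computing Head-Normal Forms}\label{sec:hnf}

In this section $\Pi$ is simple. For a pattern $\langle t,p,\lambda\rangle$ we write
$t'=t[x]_p$, where $x$ is fresh. A here-pattern may inspect the symbol at the very
position it forbids, and this symbol can change in a step at that position. The
next definition removes this dependence.

\begin{definition}[safe positions]
Let $\Pi^\circ$ result from $\Pi$ by replacing every here-pattern
$\langle t,p,h\rangle$ by $\langle t',p,h\rangle$. A position $q$ of $s$ is
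\emph{safe} if $\Pi^\circ$ forbids no position $\le q$ in $s$.
\end{definition}

Safe positions have two basic properties.
\begin{itemize}
\item[(S1)] The root is safe, prefixes of safe positions are safe, and safe
positions are allowed by $\Pi$.
\item[(S2)] Whether $q$ is safe in $s$ depends only on the symbols of $s$ strictly
above $q$.
\end{itemize}
Property (S1) holds because no simple pattern covers $\epsilon$ and $t'$ matches
whatever $t$ matches. For (S2), let $\langle u,p,\lambda\rangle\in\Pi^\circ$ cover
$w$. The root and all function positions of $u$ are strictly above $w$. By (M), the
symbols strictly above $o.w$ therefore decide whether $u$ matches at $o$.

Our hypothesis lists the ways in which a pattern could block a function position of
a left-hand side.

\begin{definition}[admissible patterns]\label{def:adm}
A simple set $\Pi$ is \emph{admissible} for $\R$ if the following conditions hold
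for every $\langle t,p,\lambda\rangle\in\Pi$ and every left-hand side $l$ of $\R$.
\begin{itemize}
\item[(C1)] If $\epsilon<e<p$ and $t'|_e$ unifies with $l$, then the pattern covers
no $e.v$ with $v\in\PosF(l)$.
\item[(C2)] If $e\in\PosF(l)$ and $t'$ unifies with $l|_e$, then the pattern covers
no $w$ with $e.w\in\PosF(l)$.
\item[(C3)] If $\lambda=b$, the position $p\ne\epsilon$ is safe in $t$, and $t|_p$
unifies with $l$, then $\PosF(l)=\{\epsilon\}$.
\end{itemize}
\end{definition}

In these terms, a simple set is \emph{canonical} in the sense of
\cite[Definition~4]{GS} if it satisfies (C1) and (C2), and (C1) also holds for
$e=p$ whenever $p\neq\epsilon$ and $t|_p\notin V$. For a below-pattern with
$t|_p\notin V$, this last clause implies (C3): if $l$ unifies with $t|_p$, then it
unifies with the variable $t'|_p$, and the pattern covers $p.v$ for all
$v\neq\epsilon$. So a canonical set is admissible unless (C3) fails for a
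below-pattern with $t|_p\in V$. That case cannot simply be ignored.

\begin{example}\label{ex:counter}
Take $\Pi=\{\langle f(x),1,b\rangle\}$ and the ground rules
\[
  c\to d \qquad\qquad g(d)\to d \qquad\qquad f(d)\to d .
\]
The term $f(x)$ has no function position other than the root. The only subterm of a
left-hand side that unifies with it is $f(d)$, which has no position strictly below
$1$. Hence $\Pi$ is canonical. The only redex of $f(g(c))$ is at the forbidden
position $1.1$, so this term is a $\Pi$-normal form. But
$f(g(c))\to f(g(d))\to f(d)$ ends in a redex. Thus \cite[Theorem~1]{GS} is false as
printed. Condition (C3) fails for $l=g(d)$.
\end{example}

In fact (C3) is implicit in the approach of \cite{GS}. Lemma~1 there asserts, in
particular, that if $p$ is allowed in a term $C[l]_p$, then so is $p.i$ for every
non-variable argument $l|_i$. Suppose that (C3) fails for $\langle t,p,b\rangle$ and
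$l$. Then $l$ has such an argument, and $t[l]_p$ is an instance of $t$. In this term
$p$ is safe by (S2), hence allowed, while $p.i$ is forbidden. So the assertion fails
for \emph{every} system that violates (C3).

We now come to the proof.

\begin{lemma}\label{lem:safe}
Let $\Pi$ be admissible for $\R$. If $q$ is safe in $s$ and $s|_q$ is an instance of
a left-hand side $l$, then $q.v$ is safe in $s$ for every $v\in\PosF(l)$.
\end{lemma}

\begin{proof}
Otherwise, as $q$ is safe and $\PosF(l)$ is closed under prefixes, $\Pi^\circ$
forbids some $q.v$ with $\epsilon\neq v\in\PosF(l)$. Let the pattern responsible
stem from $\langle t,p,\lambda\rangle\in\Pi$ and match at $o$. Then $t'$ matches
$s|_o$, and $q.v=o.w$ for a covered $w$.

If $o=q.e$, then $e.w=v$, so $e\in\PosF(l)$, and $s|_o$ is a common instance of $t'$
and $l|_e$. This contradicts (C2).

Otherwise $q=o.e$ with $e\ne\epsilon$, and $w=e.v$. Both $e$ and $p$ are prefixes of
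$w$, and $e$ is not covered since $q$ is safe. So either $e<p$, or $e=p$ and
$\lambda=b$. In the first case $s|_q$ is a common instance of $t'|_e$ and $l$,
contradicting (C1). In the second case $t$ itself matches $s|_o$. Hence $t|_p$
unifies with $l$, and $p$ is safe in $t$ because $o.p$ is safe in $s$. This
contradicts (C3).
\end{proof}

\begin{theorem}\label{thm:hnf}
Let $\R$ be a left-linear TRS and let $\Pi$ be admissible for $\R$. Then every
$\Pi$-normal form is a head-normal form of $\R$. In particular, this holds if $\Pi$
is canonical and its below-patterns $\langle t,p,b\rangle$ with $t|_p\in V$, if any,
satisfy \textup{(C3)}.
\end{theorem}

\begin{proof}
Let $s\to_\R s'$ by a step at position $\pi$, and suppose that a left-hand side $l$
matches $s'$ at a safe position $q$. We show that $s$ too has a redex at a safe
position.
\begin{itemize}
\item If $\pi\le q.v$ for some $v\in\PosF(l)$, then $\pi$ is safe in $s'$ by
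Lemma~\ref{lem:safe} and (S1). The step changes no symbol strictly above $\pi$, so
by (S2) the redex position $\pi$ is safe in $s$.
\item Otherwise the step changes no symbol at or above any $q.v$ with
$v\in\PosF(l)$. Then $l$ matches $s|_q$ by (M), and $q$ is safe in $s$ by (S2).
\end{itemize}
The root is safe. By induction on the number of steps, every term that rewrites to a
redex therefore has a redex at a safe position. This position is allowed, so the
term is not a $\Pi$-normal form.
\end{proof}

\begin{example}
The pattern of Example~\ref{ex:2nd} is admissible. Here $t'=x:(y:z')$. Condition
(C1) holds because no left-hand side has the root `$:$'. In (C2) only the positions
$e=1$ and $e=1.2$ of $\snd(x:(y:zs))$ arise, and for neither is $e.2.2$ a function
position.%
\footnote{Read literally, the clause for $e=p$ in \cite[Definition~4]{GS} excludes
this pattern, although it is called canonical there. If the clause is dropped,
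canonicity is exactly (C1) and (C2). Example~\ref{ex:counter} and the necessity of
(C3) for \cite[Lemma~1]{GS} hold under both readings.}
\end{example}

\begin{example}\label{ex:csr}
Context-sensitive rewriting with a replacement map $\mu$ is obtained from the
patterns $\langle f(x_1,\dots,x_n),j,\lambda\rangle$ with $j\notin\mu(f)$ and
$\lambda\in\{h,b\}$. Condition (C1) is vacuous. So is (C3), because the here-pattern
makes $j$ unsafe. Condition (C2) says that all function positions of left-hand sides
are $\mu$-replacing. Thus Theorem~\ref{thm:hnf} includes the theorem of Lucas on
canonical replacement maps \cite[Theorem~8]{Lucas98}.
\end{example}

%***************************************************************************
\section{Proving Ground Termination}\label{sec:term}

Now let $\Pi$ be a set of here-patterns with linear terms. It need not be simple,
and $\R$ need not be left-linear. For each sort we add a fresh unary symbol from
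that sort to itself, always written $\topp$. A \emph{marked rule} is a pair
$\rho=\langle l\to r,p\rangle$ with $p\in\Pos(l)$. The next two definitions restate
the transformation of \cite[Definitions~6--9]{GS}.

\begin{definition}[successors]
A pattern $\langle u,o,h\rangle\in\Pi$ \emph{overlaps} $\rho=\langle l\to r,p\rangle$
\begin{itemize}
\item \emph{from above} if $o=e.p$ for some $e\neq\epsilon$ such that $u|_e$ unifies
with $l$;
\item \emph{from within}, at $e$, if $p=e.o$ and $u$ unifies with $l|_e$. The
variables of $l$ that the most general unifier maps to non-variable terms are then
called \emph{relevant}.
\end{itemize}
The \emph{successors} of $\rho$ are the following, where the $x_j$ are fresh and
distinct.
\begin{itemize}
\item \emph{Embeddings}, provided some pattern overlaps $\rho$ from above: all
$\langle C[l]\to C[r],i.p\rangle$ with
$C=f(x_1,\dots,x_{i-1},\Box,x_{i+1},\dots,x_n)$ and $f\in\F\cup\{\topp\}$.
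\item \emph{Instantiations}: all $\langle l\tau\to r\tau,p\rangle$ with
$\tau=\{x\mapsto f(x_1,\dots,x_n)\}$, $x$ relevant and $f\in\F$.
\end{itemize}
\end{definition}

\begin{definition}[transformed system]
A marked rule $\langle l\to r,p\rangle$ is \emph{stable} if $q.p$ is allowed in every
term $C[l\sigma]_q$, and \emph{obsolete} if $p$ is forbidden in $l$. The
\emph{generated} rules form the least set that contains
$\langle l\to r,\epsilon\rangle$ for every rule $l\to r$ of $\R$, and contains the
successors of each member that is neither stable nor obsolete. The TRS
$T=T(\R,\Pi)$ consists of the stable generated rules without their marks.%
\footnote{Stable rules are collected over all rounds of \cite[Definition~9]{GS}, as
the text following that definition explains. Example~9 of \cite{GS} instantiates
more variables than the definition prescribes. Such additional instantiations do not
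affect our proof of Theorem~\ref{thm:sim}.}
\end{definition}

By induction, a generated rule has the form
$\langle D[l_0\tau]_p\to D[r_0\tau]_p,p\rangle$ with $l_0\to r_0$ in $\R$, and
$\topp$ occurs in it either not at all or exactly at the roots of both sides. Indeed,
a $\topp$-rooted rule has $p\neq\epsilon$. It is never overlapped from above, since
$u|_e$ would have its root in $\F$, and so it is never embedded further.

The following lemma shows that $T$ can be computed. The proof of
Theorem~\ref{thm:sim} does not depend on it.

\begin{lemma}\label{lem:finite}
If $\F$, $\R$ and $\Pi$ are finite, then only finitely many rules are generated, up
to renaming.
\end{lemma}

\begin{proof}
By K\"onig's lemma it suffices to exclude an infinite chain of successors. Let $d$
bound the lengths of all positions in pattern terms. An embedding requires $|p|<d$
and increases $|p|$. So an infinite chain would eventually consist of instantiations,
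with $p$ fixed.

A variable $x$ that is relevant through an overlap with $u$ at $e$ occurs in $l$ at
some $e.v$ with $v\in\PosF(u)$. For otherwise we could change the most general
unifier to map $x$ to a fresh variable, and by (M) the resulting instance of $l|_e$
would still be matched by $u$. This would give a unifier that maps $x$ to a variable.
Hence each instantiation adds a function position of length at most $|p|+d$ to the
left-hand side. As arities are bounded, this can happen only finitely often.
\end{proof}

\begin{theorem}\label{thm:sim}
Let $\R$ be a TRS, $\Pi$ a set of linear here-patterns, and $s$ a ground $\F$-term.
The one-step $T(\R,\Pi)$-reducts of $\topp(s)$ are exactly the terms $\topp(t)$ with
$s\to_\Pi t$. Consequently, $s\to_\Pi^+t$ if and only if
$\topp(s)\to_{T(\R,\Pi)}^+\topp(t)$.
\end{theorem}

\begin{proof}
As patterns do not contain $\topp$, a position $\pi$ is allowed in $s$ if and only if
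$1.\pi$ is allowed in $\topp(s)$. A step from $\topp(s)$ at $q$ with a stable
generated rule $\langle l\to r,p\rangle$ is an $\R$-step at $q.p$. This position is
allowed by stability, and it is not the root because $\R$ does not mention $\topp$.
This proves one inclusion.

Conversely, let $s\to_\Pi t$ at $\pi$. Say that $\langle l\to r,p\rangle$
\emph{fits} if, for some $C$, $\sigma$ and $q$,
\[
  \topp(s)=C[l\sigma]_q,\qquad \topp(t)=C[r\sigma]_q,\qquad q.p=1.\pi .
\]
The rule of $\R$ used in the step, marked with $\epsilon$, fits. No fitting left-hand
side has more function positions than $\topp(s)$. So we can choose a fitting
generated rule $\rho=\langle l\to r,p\rangle$ for which $l$ has the most function
positions. It suffices to show that $\rho$ is stable.

Suppose it is not. Since $1.\pi$ is allowed, $\rho$ is not obsolete either. Its
successors are therefore generated, and by maximality none of them fits. By
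instability, some pattern $\langle u,o,h\rangle$ forbids $q'.p$ in a term
$C'[l\sigma']_{q'}$. Both $q'$ and the position where $u$ matches are prefixes of
$q'.p$, so this pattern overlaps $\rho$ from above or from within.
\begin{itemize}
\item \emph{From above.} Then $l$ is not $\topp$-rooted, so $q\ne\epsilon$. The
embedding given by the symbol of $\topp(s)$ directly above $q$ and the last index of
$q$ fits.
\item \emph{From within, at $e$.} Then $u$ unifies with $l|_e$ but does not match it,
as $\rho$ is not obsolete. By (M) there is a minimal $v\in\PosF(u)$ at which the two
terms carry different symbols. Since they unify, $l|_{e.v}$ is a variable $x$, and
$x$ is relevant. Now $x\sigma$ is a subterm of the ground term $s$, so its root is
some $f\in\F$. The instantiation of $x$ by $f(x_1,\dots,x_n)$ fits.
\end{itemize}
Both cases are contradictory, which proves the other inclusion. The last assertion
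follows by induction, since $\R$-reducts of ground $\F$-terms are ground $\F$-terms.
\end{proof}

\begin{example}
In Example~\ref{ex:2nd}, consider the allowed step at position $2$ of
$0:\inff(\s(0))$. The fitting generated rules have the left-hand sides $\inff(x)$,
$y:\inff(x)$ and $\topp(y:\inff(x))$. The first two are overlapped from above, and
the largest is stable.
\end{example}

We also obtain \cite[Corollary~1]{GS}. The only additional point is that a ground
term over the extended signature may contain $\topp$ below the root.

\begin{corollary}\label{cor:term}
Let $\R$ be a TRS and $\Pi$ a set of linear here-patterns. Then $\to_\Pi$ terminates
on ground $\F$-terms if and only if $T(\R,\Pi)$ terminates on all ground terms.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:sim} gives the ``if'' part. For the converse it suffices to show
that $\topp(s)$ is $T$-terminating for every ground term $s$ over the extended
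signature. We use induction on the size of $s$. Call the maximal $\topp$-rooted
proper subterms of a term its \emph{aliens}. Those of $\topp(s)$ terminate by the
induction hypothesis. A step within an alien preserves its root, and any other step
can only keep, copy or erase aliens. So an infinite reduction from $\topp(s)$ has
infinitely many steps outside aliens.

Replace every alien in such a reduction by a ground $\F$-term that depends only on
its sort. (One exists: delete the $\topp$-symbols from any alien of that sort.) Steps
within aliens become equalities. The other steps remain $T$-steps, because no rule
contains $\topp$ below the root. We get an infinite $T$-reduction from $\topp(s_0)$
for a ground $\F$-term $s_0$, and by Theorem~\ref{thm:sim} an infinite
$\to_\Pi$-reduction from $s_0$.
\end{proof}

%***************************************************************************
\section{Conclusion and Related Work}\label{sec:concl}

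Both theorems reduce to statements about one rewrite step. For left-linear rules and
admissible patterns, a step cannot produce a safe redex in a term that has none. For
linear here-patterns, a largest generated rule describing an allowed ground step is
stable.

Forbidden patterns, the conditions (C1) and (C2), the use of $t[x]_p$, the
transformation and the original statements are all due to Gramlich and Schernhammer
\cite{GS}. Our Lemma~\ref{lem:safe} takes the place of their Lemma~1, with complete
redexes and safe positions instead of partial redexes and allowed positions. Our
Lemma~\ref{lem:finite} corresponds to their Lemma~2, and the easy inclusion in
Theorem~\ref{thm:sim} to their Lemma~3. The maximality argument replaces their
Lemmata~4 and~5; its two cases mirror the two kinds of successors they introduced.
The detailed proofs of \cite{GS} are deferred to a technical report, and forbidden
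patterns are also treated in Schernhammer's dissertation \cite{Sch}. We have not seen
these two texts, so our comparison is with the definitions and lemmata published in
\cite{GS}. We know of no other proofs of the two theorems. The sequel \cite{GS2}
approaches termination by a different method, based on dependency pairs.

The model for Theorem~\ref{thm:hnf} is the result of Lucas \cite{Lucas98} recovered
in Example~\ref{ex:csr}. Properties (S1) and (S2) are those of his replacing
positions. That a redex of a left-linear rule can only be created by a step at or
above one of its function positions is a standard observation, cf.\ \cite{Terese}.
Safe positions are what makes these ideas directly applicable to forbidden patterns.
The treatment of aliens in Corollary~\ref{cor:term} is the usual one from the study
of modular termination without collapsing rules, cf.\ \cite{Rus}. Finally, a symbol
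$\topp$ also appears in transformations for outermost termination \cite{RZ,EH}, and
Endrullis and Hendriks \cite{EH} likewise obtain a step-by-step simulation by
extending rules with contexts.

\end{document}
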